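# HOW MUCH CAN CORRECTING A CONSENSUS GAIN? SHARED TEACHER BIAS BEYOND TWO TOKENS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two prompt views of a teacher can agree and still be wrong. The analysis of View-Decomposed On-Policy Distillation (VD-OPD) computes the minimax forward-KL risk of such shared error for two tokens, where the uniform teacher is hardest. We ask how much the best correction gains over copying the consensus, given $d$ tokens and a logit bias of oscillation at most $B$. The answer depends on the arithmetic of $u_B=(Be^B-e^B+1)/(e^B-1)^2$. The gain is zero exactly when $u_B$ is the value of a zero–one matrix game with at most $d$ columns. For almost every $B$, it is positive and equals $((4+o(1))/d)^{2d}$, although uniform teachers certify only a polynomial bound. For every irrational $u_B$, the irrationality exponent determines the fastest and slowest decay rates. For each $B$, we also identify the exact minimax risk at infinitely many vocabulary sizes.

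## 1 INTRODUCTION

VD-OPD trains a student on the geometric consensus of two teacher views and gives full weight to states where they coincide (Anonymous, 2027). At those states, any bias common to both views passes into the target. Theorem 8 of that work computes the unavoidable error for two tokens:
$$\mathfrak R_2(B)=\tfrac B2\tanh\tfrac B2-\log\cosh\tfrac B2 .$$

Its proof shows that the optimal estimator shrinks the observed logit toward zero and that the hardest observation is uniform. This suggests correcting a consensus before distilling it. Language models have large vocabularies, however, and the binary calculation does not show how much of the benefit survives.

We study the *correction gain*: the worst-case risk of copying the consensus minus the minimax risk. A teacher resists correction when the bias can be spread evenly over token sets of one critical mass. The masses for which this is possible are the values of zero–one games.

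The paper makes three contributions:

- **A criterion for optimal copying.** We characterize all pairs $(d,B)$ for which the consensus is exactly minimax.
- **The sharp size of the gain.** For almost every $B$, the gain is $((4+o(1))/d)^{2d}$. The upper and lower bounds match, including the constant $4$. We also describe the exceptional radii.
- **Exact multiclass risks.** A formula extending the binary theorem holds for infinitely many $d$ at each $B$. It can fail at $d=3$, where the uniform teacher already need not be hardest.

## 2 RELATED WORK

**Bounded logit perturbations.** The largest KL divergence between distributions whose log-ratio has oscillation at most $B$ is the function $\Psi(B)$ below. It appears in the study of bounded-range privacy (Dong et al., 2020) and in Lemma 4 of Anonymous (2027). Two-level likelihood ratios are extremal for locally private channels (Kairouz et al., 2016). For uniform inputs, Wang et al. (2016) obtain the function $g$ and the optimal subset fraction $u_B$ used here. These results cover the risk of copying and the uniform-teacher calculation. Our problem requires optimizing over all teachers on a fixed vocabulary.

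**Binary matrices and game values.** Game values are ratios of determinants (Shapley & Snow, 1950). Ill-conditioned binary matrices (Alon & Vũ, 1997) yield games whose optimal strategies have superexponentially small entries (Hansen et al., 2013). The closest construction we know prescribes the denominator of a nonnegative solution of $Cx=\mathbf 1$, with $C$ binary and of nearly minimal order (*Positive discrepancy and the denominators of binary matrices*, 2026). We need a prescribed value and nonnegative strategies for both players, and prove that version as a tool. Like that paper, we use short integer rows and encode them by logarithmically many binary rows, a device it attributes to Shitov. Our repeated binary denominations resemble the construction of Cherkashin & Petrov (2019).

## 3 PRELIMINARY STUDY

**Setup.** Fix a prefix, $d\ge2$ and $B>0$. The ideal distribution is $p^\star=\mathrm{softmax}(z^\star)$. Both views equal $s=\mathrm{softmax}(z^\star+b)$, where $\mathrm{osc}(b)=\max_a b_a-\min_a b_a\le B$. Allowing randomized estimators, define
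$$\mathfrak R_d(B)=\inf_{\widehat p}\ \sup_{z^\star,\ \mathrm{osc}(b)\le B}\mathbb E\,D_{\rm KL}(p^\star\|\widehat p(s)).$$

Put $\lambda=e^B-1$. The ideals compatible with $s$ are proportional to $s\odot w$ with $w\in[1,e^B]^d$. They form the convex hull of
$$p^S_a=\frac{s_a(1+\lambda\mathbf 1[a\in S])}{1+\lambda s(S)},\qquad S\subseteq[d].$$
Convexity of KL in its second argument removes randomization. Convexity in its first argument then gives
$$\mathfrak R_d(B)=\sup_s C(s),\qquad C(s)=\min_q\max_S D_{\rm KL}(p^S\|q).\tag{1}$$

Direct calculation gives $D_{\rm KL}(p^S\|s)=g(s(S))$, where
$$g(t)=\frac{Be^Bt}{1+\lambda t}-\log(1+\lambda t),\qquad g'(t)=\frac{\lambda^2(u-t)}{(1+\lambda t)^2},\qquad u=u_B=\frac{Be^B-\lambda}{\lambda^2}.\tag{2}$$
Here $0<u<1/2$ (Appendix A.5). Copying the consensus therefore has worst-case risk
$$\Psi(B)=g(u)=\log\frac{\lambda}{B}-1+\frac B\lambda .$$
The correction gain is $\Gamma_d(B)=\Psi(B)-\mathfrak R_d(B)$. For two tokens, $\mathfrak R_2=g(1/2)<\Psi$, so correction always helps.

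Both risks are unchanged if the views carry separate biases of oscillation at most $B$. An estimator can discard one view, identical views remain admissible, and normalized geometric pooling averages the biases.

**Observation 1: Uniform teachers leave a polynomial gap.** For uniform $s$, symmetry and convexity make $q=s$ optimal. Hence $C(s)=\max_j g(j/d)$, which proves $\Gamma_d=O_B(d^{-2})$. For almost every $B$, this argument cannot give a bound below $d^{-4-o(1)}$, by Equations 3 and 8 below.

**Observation 2: A nonuniform teacher can close the gap.** Let $s=(2,1,1,1)/5$. Choose $S=\{1\}$ with probability $2/5$, and each two-element subset of $\{2,3,4\}$ with probability $1/5$. Every chosen set has mass $2/5$, and every token is covered with probability $2/5$. Thus $\mathbb Ep^S=s$, and for every $q$,
$$\mathbb E\,D_{\rm KL}(p^S\|q)=g(2/5)+D_{\rm KL}(s\|q).$$
When $u_B=2/5$, at $B\approx0.61$, copying is exactly minimax on four tokens. The uniform teacher does not attain this risk.

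## 4 METHOD

**Overview.** We express the risk as a mutual information that penalizes departures from the balance in Observation 2. We then round nearly balanced configurations to games and determine which game values are available.

### 4.1 Risk as penalized information

A *configuration* consists of a zero–one matrix $A$ with $d$ columns, a distribution $x$ on its rows, and a distribution $s$ on its columns. Zero probabilities are allowed. Write
$$\alpha=As,\qquad \beta=A^\top x,\qquad v=x^\top As,\qquad \sigma^2=\mathrm{Var}_x(\alpha)+\mathrm{Var}_s(\beta).$$
Let $I$ be the mutual information of the joint law $P_{ia}=x_is_a(1+\lambda A_{ia})/(1+\lambda v)$. Set $c_-=\lambda^2e^{-3B}/2$ and $c_+=\lambda^2e^B/2$.

**Lemma 1 (Information representation).** *The risk $\mathfrak R_d(B)$ is the maximum of $I$ over configurations, and some maximizer uses at most $d$ rows. Every configuration satisfies*
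$$c_-\sigma^2\le g(v)-I\le c_+\sigma^2,\qquad c_-(v-u)^2\le\Psi-g(v)\le c_+(v-u)^2.\tag{3}$$

Appendix A.1 gives the proof.

### 4.2 Rounding to a game

Let $V_d$ be the set of values of zero-sum games with a zero–one payoff matrix having at most $d$ columns. Put $\delta_d=\mathrm{dist}(u,V_d)$.

Call a configuration *balanced* if $\sigma=0$. The means $v$ of balanced configurations are exactly the elements of $V_d$. Optimal strategies equalize payoffs on each other's supports. Conversely, restricting a balanced configuration to its supports gives a game of value $v$. Lemma 1 therefore implies
$$\mathfrak R_d(B)\ge\max_{v\in V_d}g(v).\tag{4}$$

**Proposition 2 (Gain and distance to a game value).** *For all $d\ge2$ and $B>0$,*
$$\frac{c_-}{4}\min_{1\le k\le d}\big(16^{k-d}\delta_k\big)^2\le\Gamma_d(B)\le c_+\delta_d^2 .$$

*Proof sketch.* Either a linear correction balances the configuration, or one row or column can be removed at a constant-factor cost. Appendix A.2 gives the details. □

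The dependence on $k$ is what preserves the sharp constant. Rounding loses an exponential factor only when it reaches a much smaller game, whose possible denominators are smaller by a far larger factor.

### 4.3 Available game values

**Proposition 3 (Denominators).** *Every element of $V_d$ is rational with denominator at most $\bar Q_d=(d+2)^{(d+2)/2}2^{-(d+1)}$. There are integers $Q_d=((\frac12-o(1))\sqrt d)^d$ with the following property. For each $\eta\in(0,\frac12)$ and all sufficiently large $d$, the set $V_d$ contains every fraction in $[\eta,1-\eta]$ with denominator at most $Q_d$.*

*Proof sketch.* A sparse random perturbation of a Hadamard matrix stays well conditioned but has few nontrivial invariant factors. It lets a stable, mostly binary linear system represent any required fraction. Stability keeps the dual coefficients small enough to serve as probabilities. See Appendices A.3 and A.4. □

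## 5 RESULTS

We address **RQ1**, when copying is optimal; **RQ2**, the size of the gain otherwise; and **RQ3**, when the minimax risk has an exact formula.

### 5.1 RQ1: When is copying minimax?

**Theorem 4 (Exact criterion).** *$\Gamma_d(B)=0$ if and only if $u_B\in V_d$. If $u_B$ is rational, this holds for all sufficiently large $d$. If $u_B$ is irrational, in particular if $B$ is algebraic, it holds for no $d$.*

*Proof.* By Lemma 1, the gain vanishes exactly when some configuration has $\sigma=0$ and $v=u$. Proposition 3 gives the two cases. If $B$ were algebraic and $u_B$ rational, Equation 2 would make $e^B$ algebraic, contrary to the Hermite–Lindemann theorem. □

> **Takeaway (RQ1).** The strict benefit of correction seen for two tokens eventually disappears on a countable dense set of radii.

### 5.2 RQ2: How large is the gain?

The irrationality exponent of $u$ is the supremum of those $\mu$ for which $0<|u-p/q|<q^{-\mu}$ has infinitely many solutions.

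**Theorem 5 (Sharp correction gain).** *As $d\to\infty$:*

*(a) For every $B>0$, $\Gamma_d(B)\le((4+o(1))/d)^d$.*

*(b) For Lebesgue-almost every $B>0$,*
$$\boxed{\ \mathfrak R_d(B)=\Psi(B)-\Big(\frac{4+o(1)}{d}\Big)^{2d}.\ }$$

*(c) If $u_B$ is irrational with irrationality exponent $\mu\in[2,\infty]$, then*
$$\limsup_{d\to\infty}\frac{\log(1/\Gamma_d(B))}{d\log d}=\mu,\qquad \liminf_{d\to\infty}\frac{\log(1/\Gamma_d(B))}{d\log d}=1+\frac1{\mu-1}.$$

*Proof sketch.* Games supply the fractions with denominators up to about $Q=(d/4)^{d/2}$. A typical number lies about $Q^{-2}$ from these fractions, and the gain is quadratic in that distance. Appendix A.5 proves all three parts. □

For example, $u_1=(e-1)^{-2}$. Fischler & Rivoal (2023, Theorem 1) prove that irrational values at rational points of E-functions in $\mathbb Q[[z]]$ have irrationality exponent $2$. Apply this to $(e^z-1)^2$ at $z=1$. Taking reciprocals preserves the exponent, so $\Gamma_d(1)=d^{-(2+o(1))d}$.

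> **Takeaway (RQ2).** Given only a bound on the bias, post-processing can reduce the worst-case error by at most a superexponentially small amount.

### 5.3 RQ3: When do games give the exact risk?

Since $V_2=\{0,\frac12,1\}$, the binary theorem says that Equation 4 is an equality at $d=2$.

**Theorem 6 (Exact risk).** *Let $\kappa=32e^{5B}$.*

*(a) If $\delta_d=0$, or if $\kappa^d\delta_d<\kappa^k\delta_k$ for all $1\le k<d$, then*
$$\mathfrak R_d(B)=\max_{v\in V_d}g(v).$$
*For every $B>0$, infinitely many $d$ satisfy this hypothesis.*

*(b) If $u_B\notin V_d$ and the maximum is attained in $V_{d-1}$, then Equation 4 is strict. For each $d\ge3$ this occurs for all sufficiently small $B$, and the uniform teacher is then not hardest.*

*Proof sketch.* In (a), rounding cannot remove a token, and balancing saves at least as much penalty as it loses in $g$. In (b), a spare token of mass $t$ improves $g$ by order $t^2$ at a penalty of order $t^3$. See Appendix A.6. □

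> **Takeaway (RQ3).** At infinitely many vocabulary sizes, the worst-case risk is attained by an optimal game strategy, viewed as a teacher or a limit of teachers.

## 6 CONCLUSION

The worst-case value of correcting a consensus is governed by rational approximation of one critical mass. It vanishes in exactly characterized cases and is typically $((4+o(1))/d)^{2d}$. These results concern target error at a fixed prefix and take a supremum over teachers. They leave room for larger gains at particular teachers or under further assumptions on the bias, and they do not address student training. An exact formula at every pair $(d,B)$ remains open.

## AI USE STATEMENT

This paper and its proofs were produced by an AI system. They have not been independently checked.

## REFERENCES

N. Alon and V. H. Vũ. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory A*, 79, 1997.

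Anonymous. View-decomposed on-policy distillation for robust reasoning in large language models. Under review, ICLR 2027.

D. Cherkashin and F. Petrov. On small $n$-uniform hypergraphs with positive discrepancy. *Journal of Combinatorial Theory B*, 139, 2019.

J. Dong, D. Durfee, and R. Rogers. Optimal differential privacy composition for exponential mechanisms and the cost of adaptivity. arXiv:1909.13830, 2020.

S. Fischler and T. Rivoal. Rational approximations to values of E-functions. arXiv:2312.12043, 2023.

R. G. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.

K. A. Hansen, R. Ibsen-Jensen, V. V. Podolskii, and E. Tsigaridas. Patience of matrix games. *Discrete Applied Mathematics*, 161, 2013.

P. Kairouz, S. Oh, and P. Viswanath. Extremal mechanisms for local differential privacy. *Journal of Machine Learning Research*, 17, 2016.

A. M. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *Journal of Combinatorial Theory A*, 47, 1988.

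R. E. A. C. Paley. On orthogonal matrices. *Journal of Mathematics and Physics*, 12, 1933.

*Positive discrepancy and the denominators of binary matrices*. arXiv:2612.28495, 2026.

L. S. Shapley and R. N. Snow. Basic solutions of discrete games. In *Contributions to the Theory of Games I*, 1950.

S. Wang, L. Huang, P. Wang, et al. Mutual information optimally local private discrete distribution estimation. arXiv:1607.08025, 2016.

## A PROOFS

### A.1 Information representation

*Proof of Lemma 1.* We use the capacity theorem for finite channels (Gallager, 1968, Theorem 4.5.1 and its corollaries). For finitely many distributions $p_i$ on $d$ points, $\min_q\max_iD_{\rm KL}(p_i\|q)$ equals the maximum mutual information over input laws. Some maximizing law has at most $d$ atoms.

The marginals of $P$ are
$$\pi_i=x_i\frac{1+\lambda\alpha_i}{1+\lambda v},\qquad \bar p_a=s_a\frac{1+\lambda\beta_a}{1+\lambda v}.$$
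Conditionally on a row with support $S$, the token has law $p^S$. For fixed $A$ and $s$, the map $x\mapsto\pi$ is a support-preserving bijection of the simplex.

Merging identical rows leaves $I$ unchanged, so we may take $A$ to list all $2^d$ rows. Then $C(s)=\max_xI$. Since $I$ is continuous in $(x,s)$, the supremum in Equation 1 is a maximum over the closed simplices. The support bound applies at a maximizing $s$.

We have $D_{\rm KL}(P\|x\otimes s)=g(v)$, so
$$I=g(v)-D_{\rm KL}(\pi\|x)-D_{\rm KL}(\bar p\|s).$$
Write $D_{\rm KL}(\pi\|x)=\sum_ix_i\phi(\pi_i/x_i)$, where $\phi(t)=t\log t-t+1$. The ratios lie in $[e^{-B},e^B]$, and $e^{-B}\le\phi''\le e^B$ on that interval. Also
$$\pi_i/x_i-1=\frac{\lambda(\alpha_i-v)}{1+\lambda v},\qquad 1\le1+\lambda v\le e^B.$$
Taylor's theorem places this divergence between $c_-\mathrm{Var}_x(\alpha)$ and $c_+\mathrm{Var}_x(\alpha)$. The other marginal is treated identically. Integrating Equation 2 gives the second pair of inequalities. □

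### A.2 Rounding

Write $\|f\|_{1,x}=\sum_ix_i|f_i|$, and define the *residual* of a configuration by
$$\rho=\max\{\|\alpha-u\mathbf 1\|_{1,x},\ \|\beta-u\mathbf 1\|_{1,s}\}.$$
Then $|v-u|\le\rho$. For a maximizing configuration, Cauchy–Schwarz and Equation 3 give
$$\rho^2\le(v-u)^2+\sigma^2\le\Gamma_d/c_-.\tag{5}$$

Consider vectors $h$ supported on $\operatorname{supp}s$ with $\sum_ah_a=0$, normed by $\|h\|_{\infty,s}=\max_{a:s_a>0}|h_a|/s_a$. The map
$$\mathcal Th=\big(Ah-(\beta\cdot h)\mathbf 1\big)\big|_{\operatorname{supp}x}$$
takes them to vectors of $x$-mean zero.

For $\varepsilon>0$, call the configuration *$\varepsilon$-rigid* if $\|\mathcal Th\|_{1,x}>2\varepsilon\|h\|_{\infty,s}$ for all such $h\ne0$, and the same holds with rows and columns exchanged.

**Lemma 7 (Remove or balance).** *Suppose $\rho\le\varepsilon$.*

*(i) If the configuration is not $\varepsilon$-rigid, one distribution can be replaced by one of strictly smaller support so that the residual is at most $4\varepsilon$.*

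*(ii) If it is $\varepsilon$-rigid, both supports have the same size $k$, and some $v^*\in V_k$ satisfies*
$$|v^*-u|\le2\varepsilon,\qquad |v^*-v|\le\sigma^2/(4\varepsilon).$$

*Proof.* (i) By symmetry, suppose $\|h\|_{\infty,s}=1$ and $\|\mathcal Th\|_{1,x}\le2\varepsilon$. Choose the sign of $h$ so that $h_a=-s_a$ at some supported coordinate. Then $s+h$ is a distribution with smaller support, and $s+h\le2s$.

Since $|\beta\cdot h|=|(\beta-u\mathbf 1)\cdot h|\le\varepsilon$, we have $\|Ah\|_{1,x}\le3\varepsilon$. The new row residual is at most $4\varepsilon$. The vector $\beta$ is unchanged, so the new column residual is at most $2\varepsilon$.

(ii) Both maps are injective. The support sizes therefore agree, and both maps are bijective. Put $h=-\mathcal T^{-1}(\alpha-v\mathbf 1)$. Rigidity gives
$$\|h\|_{\infty,s}\le\frac{\|\alpha-v\mathbf 1\|_{1,x}}{2\varepsilon}\le1 .$$
Thus $s+h$ is a distribution. Against every supported row it has the same payoff, $v^*=v+\beta\cdot h$.

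The symmetric construction gives a row distribution with constant payoff against every supported column. Playing the two distributions against each other shows that the constants agree. Hence $v^*$ is the value of the $k\times k$ subgame. Finally,
$$|v^*-u|\le|v-u|+|(\beta-u\mathbf 1)\cdot h|\le2\varepsilon,$$
$$|v^*-v|=|(\beta-v\mathbf 1)\cdot h|\le\frac{\sqrt{\mathrm{Var}_s(\beta)\,\mathrm{Var}_x(\alpha)}}{2\varepsilon}\le\frac{\sigma^2}{4\varepsilon}.\qquad\square$$

Start with supports of size at most $d$ and residual at most $\varepsilon$. Apply (i) repeatedly, multiplying the parameter by four each time, until (ii) applies. The process ends because a $1\times1$ configuration is rigid. If the final size is $k$, there were at most $2(d-k)$ steps. Therefore
$$\delta_k\le2\cdot16^{d-k}\varepsilon\quad\text{for some }k\le d,\tag{6}$$
and $k<d$ if the starting configuration was not $\varepsilon$-rigid.

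*Proof of Proposition 2.* The upper bound follows from Equations 3 and 4. If $\Gamma_d>0$, apply Equation 6 to a maximizer with at most $d$ rows, taking $\varepsilon=\sqrt{\Gamma_d/c_-}$. If $\Gamma_d=0$, Equation 5 gives $u\in V_d$, and the lower bound is zero. □

### A.3 A stable system for every fraction

Throughout, $n^{O(1)}$ denotes a bound with an absolute exponent, and $\{\cdot\}$ denotes the entrywise fractional part.

**Lemma 8 (A binary core).** *If $n+1$ is a sufficiently large Hadamard order, there is $G\in\{0,1\}^{n\times n}$ with*
$$|\det G|=\big((\tfrac12+o(1))\sqrt n\big)^n,\qquad \|G^{-1}\|_2\le1,$$
*and with at most $n^{6/7}$ invariant factors greater than one.*

*Proof.* **Step 1: conditioning.** Normalize a Hadamard matrix $H$ so that its first row and column are all ones. Flip each remaining entry independently with probability $\tau=n^{-2/3}$, and define $G$ by writing the result as
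$$H'=\begin{pmatrix}1&\mathbf 1^\top\\ \mathbf 1&\mathbf 1\mathbf 1^\top-2G\end{pmatrix}.$$
We have $\|\mathbb EH'-H\|_2\le2\tau\sqrt{n+1}$. The entries of $X=H'-\mathbb EH'$ are independent and centered, with second moments at most $4\tau$ and fourth moments at most $16\tau$. Expanding the trace gives
$$\mathbb E\|X\|_2^4\le\mathbb E\operatorname{tr}\big[(XX^\top)^2\big]\le32n^3\tau^2+16n^2\tau=O(n^{5/3}).$$
By Markov's inequality, $\|X\|_2\le n^{3/7}$ with probability $1-o(1)$. All singular values of $H'$ are then $(1+o(1))\sqrt n$.

The Schur complement of the corner entry is $-2G$. Hence $|\det G|=2^{-n}|\det H'|$ and $\|G^{-1}\|_2\le2\|H'^{-1}\|_2\le1$.

**Step 2: invariant factors.** We use the subspace argument of Odlyzko (1988). Put $r_0=\lceil n^{6/7}\rceil$ and fix a prime. If $G$ has corank at least $r_0$ modulo that prime, some $n-r_0$ rows span the others.

Condition on those rows. Within their span, some $n-r_0$ coordinates determine the rest. Each remaining row therefore lies in the span with probability at most $(1-\tau)^{r_0}$, independently. A union bound over row sets and primes up to $n^n$ gives failure probability at most
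$$2^nn^ne^{-\tau r_0^2}\le2^nn^ne^{-n^{22/21}}=o(1).$$
No larger prime divides the nonzero determinant. The number of nontrivial invariant factors is the largest corank modulo a prime. □

Fix this $G$ and put $N=|\det G|$.

**Lemma 9 (Representing a fraction).** *For every fraction $\theta\in[0,1)$ with denominator at most $N$, there is a nonsingular square integer system $E\binom zc=w$, with $z\in\mathbb R^n$ and $c\in\mathbb R^m$, such that:*

- *the coefficients of $z$ are zero or one;*
- *the solution has $c_1=\theta$;*
- *the entries of $E$, $E^{-1}$ and $w$ are $n^{O(1)}$ in absolute value, uniformly in $\theta$.*

*Here $m=O(n^{6/7}\log n)$ does not depend on $\theta$.*

*Proof.* Write the Smith decomposition as $G=O_1\operatorname{diag}(\gamma_1,\dots,\gamma_r,1,\dots,1)O_2$, with $O_1,O_2$ unimodular and $\gamma_j\ge2$. Put $N_j=\gamma_1\cdots\gamma_j$ and $N_0=1$.

**Step 1: a small rational system.** Multiply numerator and denominator by a common integer to write $\theta=p/q$ with $N/2<q\le N$. Expand in mixed radix:
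$$p=\sum_{j=1}^rp_jN_{j-1},\qquad q=\sum_{j=1}^rq_jN_{j-1},\qquad 0\le p_j,q_j\le\gamma_j.$$
Consider the $r+1$ equations
$$t_{j-1}-\frac{t_j}{\gamma_j}=0\quad(2\le j\le r),\qquad \sum_j\frac{q_j}{\gamma_j}t_j=1,\qquad c_1-\sum_j\frac{p_j}{\gamma_j}t_j=0.\tag{7}$$
They are solved by $t_j=N_j/q$ and $c_1=\theta$.

For stability, suppose every left side has absolute value at most one. Since $\gamma_j\ge2$, the first equations give $|t_j-t_rN_j/N|\le2$. The next gives $|t_r|q/N\le1+2r$. All unknowns are therefore $O(r^2)$.

**Step 2: short integer coefficients.** Let $U$ be the fractional part of the first $r$ columns of $G^{-1}O_1$. Then $GU$ is integral, with entries in $[0,n]$.

Take a row vector $\psi$ with $\psi_j\in\gamma_j^{-1}\mathbb Z\cap[0,1]$. The integer row $a'=(\gamma_1\psi_1,\dots,\gamma_r\psi_r,0,\dots,0)O_2$ satisfies $a'U\equiv\psi\pmod{\mathbb Z^r}$. Put $a=\{a'G^{-1}\}G$. This differs from $a'$ by an integer combination of rows of $G$. It is thus integral, has entries in $[0,n]$, and satisfies
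$$\psi=aU+y,\qquad y\in\mathbb Z^r,\quad\|y\|_\infty\le n^2.$$
Write $a=\sum_{l=0}^{\lfloor\log_2n\rfloor}2^la^{(l)}$ with binary rows $a^{(l)}$.

**Step 3: assembly.** Introduce $z$ through the $n$ equations $Gz-(GU)t=0$. Each equation in (7) contains one form $\psi t$ of the kind above. Replace it by $\sum_l2^lh_l+yt$, with new unknowns $h_l$ and new equations $a^{(l)}z-h_l=0$. Let $c$ collect $c_1$, $t$ and all the $h_l$.

The resulting system is square and integral, with $m=(r+1)(\lfloor\log_2n\rfloor+2)$. It forces $z=Ut$ and reduces to (7).

If all its left sides are at most one in absolute value, then $\|z-Ut\|_2\le\sqrt n$. Each replacement differs from $\psi t$ by at most $n^{O(1)}$. Step 1 then bounds $t$ and $c_1$ by $n^{O(1)}$, and the same bound follows for $z$ and the $h_l$. This proves nonsingularity and the bound on $E^{-1}$. □

### A.4 From the system to a game

**Lemma 10 (Coins with equal marginals).** *For $\eta\in(0,\frac12)$ and $M\ge2$, there is a list of $O_\eta(\log M)$ positive integers, with total $W$, having the following property. Let $v\in[\eta,1-\eta]$, and let $X$ be an integer random variable with $\mathbb EX=vW$ and $|X-vW|\le M$. Then $X$ can be coupled with a sublist that sums to $X$ and contains each coin with probability $v$.*

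*Proof.* Take $k=\lceil3/\eta\rceil$ copies of each of $1,2,\dots,2^L$, where $L=\lceil\log_2M\rceil$. Put $X_0=X$ and $W_j=k(2^{L-j+1}-1)$.

For $j<L$, choose an integer $k_j\equiv X_j\pmod2$ within distance two of $vk$, with conditional mean $vk$. Set $X_{j+1}=(X_j-k_j)/2$. By induction,
$$\mathbb EX_j=vW_j,\qquad|X_j-vW_j|\le2+M2^{-j}.$$
Finally, set $k_L=X_L$. Every $k_j$ has mean $vk$ and lies within three of it, hence in $[0,k]$. Select $k_j$ coins of denomination $2^j$ uniformly at random. □

*Proof of Proposition 3.* By Shapley & Snow (1950), a nonzero game value equals $\det A'/(\mathbf 1^\top\operatorname{adj}(A')\mathbf 1)$ for some square submatrix $A'$. Up to sign, the denominator is the determinant of $\left(\begin{smallmatrix}0&\mathbf 1^\top\\ \mathbf 1&A'\end{smallmatrix}\right)$. This binary matrix has order at most $d+1$, so Hadamard's bound gives $\bar Q_d$, as in Hansen et al. (2013).

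For the converse, fix $v\in[\eta,1-\eta]$ with denominator at most $N$. The integers $T,K,M,W$ below are chosen in that order, using only the uniform bounds in Lemma 9. The fraction $\theta$ is chosen last.

**Step 1: positive unknowns with fixed totals.** Translate all unknowns in Lemma 9 by a fixed integer $n^{O(1)}$ so that they are positive. Now $c_1\equiv\theta\pmod1$. Append one positive unknown to each of $z$ and $c$, with equations
$$\mathbf 1\cdot z=T,\qquad\mathbf 1\cdot c=T,$$
for a sufficiently large integer $T=n^{O(1)}$.

Keep the name $E$ for the enlarged matrix, and write its equations as $a_kz+y_kc=w_k$. Each $a_k$ is binary, and the polynomial bounds persist. Choose an integer $K=n^{O(1)}$ such that $\|fE^{-1}\|_1\le\eta K$ whenever $\|f\|_\infty\le1$.

**Step 2: token weights.** Choose $M=n^{O(1)}$ exceeding $1+K\max_k\|y_k\|_\infty$ and $2K(T+\max_k|w_k|)$ for every $\theta$. Take the coin list of Lemma 10, with total $W$. Create:

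- one token of weight $Kz_i$ for each $i$;
- one copy of the coin list scaled by $c_j$ for each $j$;
- one unscaled copy of the coin list.

The total weight is $\Sigma=KT+WT+W$, an integer independent of $\theta$. We may therefore choose $\theta=\{v\Sigma\}$, whose denominator is at most $N$.

**Step 3: a random equation.** Let $\mathbf e_1$ be the coordinate vector of $c_1$. Define the row vectors
$$X^0=\lfloor vW\rfloor\mathbf 1+\mathbf e_1,\qquad f=vW\mathbf 1-X^0,\qquad \nu=(0,f)E^{-1}/K.$$
Since $\|f\|_\infty\le1$, we have $\|\nu\|_1\le\eta$. Write $\nu^\pm_k$ for the positive and negative parts of $\nu_k$, and sample $(a,y,w)$ as follows.

| Outcome | Probability |
|---|---|
| $(a_k,y_k,w_k)$ | $\nu_k^+$ |
| $(\mathbf 1-a_k,-y_k,T-w_k)$ | $\nu_k^-$ |
| $(\mathbf 1,0,T)$ | $v-\sum_k\nu_k^-$ |
| $(0,0,0)$ | $1-v-\sum_k\nu_k^+$ |

These probabilities are nonnegative and sum to one. In every outcome, $a$ is binary and $az+yc=w$. Moreover,
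$$\mathbb E(a,y)=(v\mathbf 1,0)+\nu E=(v\mathbf 1,f/K).$$

**Step 4: a balanced random set.** Select the tokens of weight $Kz_i$ indicated by $a$. The integer vector $X=X^0+Ky$ has mean $vW\mathbf 1$, with coordinate deviations at most $M$. Use Lemma 10 to select coins of total weight $X_jc_j$ from the $j$th scaled list.

The weight selected so far is
$$Kaz+Xc=Kw+\lfloor vW\rfloor T+c_1,$$
and its mean is $v(KT+WT)$. Its shortfall from $v\Sigma$ is an integer, because $c_1\equiv v\Sigma\pmod1$. The shortfall has mean $vW$ and deviation $K|w-\mathbb Ew|\le M$. Supply it from the unscaled list by Lemma 10.

The final set always has weight $v\Sigma$ and contains every token with probability $v$. Dividing the weights by $\Sigma$ gives a balanced configuration of mean $v$ on $n+O_\eta(n^{6/7}\log^2n)$ tokens.

**Step 5: choosing the order.** For large $d$, the prime number theorem in arithmetic progressions, with its classical error term, gives a prime $n\equiv3\pmod4$ in
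$$[\,d-2d/\log^2d,\ \ d-d/\log^2d\,].$$
Then $n+1$ is a Hadamard order (Paley, 1933), and the construction eventually uses at most $d$ tokens. Since $(d-n)\log d=o(d)$, the choice $Q_d=N$ has the stated size. □

### A.5 Asymptotics of the gain

*Proof of Theorem 5.* We have $u_B=-\frac{d}{dB}\frac{B}{e^B-1}$ and $\frac{B}{e^B-1}=\frac B2\coth\frac B2-\frac B2$. For $t>0$,
$$(t\coth t)''=\frac{2(t\coth t-1)}{\sinh^2t}>0.$$
Together with the endpoint limits, this shows that $B\mapsto u_B$ is a decreasing diffeomorphism from $(0,\infty)$ to $(0,\frac12)$. It and its inverse preserve null sets.

Let $\omega(Q)$ be the distance from $u$ to the fractions with denominator at most $Q$. Proposition 3 with $\eta=u/2$ gives $\delta_k\ge\omega(\bar Q_k)$ for every $k$, and $\delta_d\le\omega(Q_d)$ for large $d$. Both $\log Q_d$ and $\log\bar Q_d$ equal $\frac d2\log\frac d4+o(d)$.

**Step 1: every radius.** Since $\omega(Q_d)\le1/Q_d$, Proposition 2 proves (a).

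**Step 2: almost every radius.** By Borel–Cantelli, almost every $u$ admits $c>0$ such that
$$|u-p/q|\ge\frac{c}{q^2\log^2(2q)}\qquad\text{for all }p\in\mathbb Z,\ q\ge1.\tag{8}$$
Dirichlet's theorem gives $q\le Q$ with $|u-p/q|\le1/(qQ)$. Equation 8 forces $q\ge cQ/\log^2(2Q)$. Hence $\omega(Q)\le\log^2(2Q)/(cQ^2)$, and $\Gamma_d\le Q_d^{-4}e^{o(d)}$.

For the lower bound, $\bar Q_{k+1}/\bar Q_k\ge\sqrt{k+3}/2$. This ratio is always at least one and is eventually at least $16$. Thus $16^{d-k}\bar Q_k\le C_0\bar Q_d$ for an absolute $C_0$ and all $1\le k\le d$. It follows that
$$16^{k-d}\delta_k\ge\frac{c}{C_0\bar Q_d^2\log^2(2\bar Q_d)}.$$
Proposition 2 gives $\Gamma_d\ge\bar Q_d^{-4}e^{-o(d)}$, which proves (b).

**Step 3: arbitrary irrational mass.** For large $d$, Proposition 2 also gives
$$e^{-O(d)}\omega(\bar Q_d)^2\le\Gamma_d\le c_+\omega(Q_d)^2.$$
The function $\omega$ is nonincreasing. Every large $Q$ lies between some $\bar Q_d$ and some $Q_{d'}$ whose logarithms are both asymptotic to $\log Q$. The upper and lower limits in (c) are therefore those of
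$$\varphi(Q)=\frac{\log(1/\omega(Q))}{\log Q}.$$
The upper limit of $\varphi$ is $\mu$ by definition.

For the lower limit, let $p_k/q_k$ be the continued-fraction convergents of $u$. We use the standard facts
$$\frac1{2q_kq_{k+1}}<\Big|u-\frac{p_k}{q_k}\Big|<\frac1{q_kq_{k+1}},\qquad \mu=1+\limsup_k\frac{\log q_{k+1}}{\log q_k}.$$
For $q_k\le Q<q_{k+1}$, they give $\varphi(Q)\ge1+\log q_k/\log q_{k+1}$.

At $Q=q_{k+1}/2$, every fraction other than $p_k/q_k$ with denominator at most $Q$ is at least $2/(q_kq_{k+1})$ from $p_k/q_k$. Hence $\omega(Q)\ge1/(2q_kq_{k+1})$, and the preceding bound on $\varphi$ is attained up to $o(1)$. Thus $\liminf\varphi=1+1/(\mu-1)$. □

### A.6 Exact risk and its failure

*Proof of Theorem 6.* **Step 1: equality.** If $\delta_d=0$, both sides equal $\Psi$. Otherwise, take a maximizer with at most $d$ rows and put $\varepsilon=e^{5B}\delta_d$. Equation 5 and Proposition 2 give
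$$\rho^2\le(v-u)^2+\sigma^2\le e^{4B}\delta_d^2\le\varepsilon^2.$$
If the maximizer were not $\varepsilon$-rigid, Equation 6 would give $k<d$ with
$$\delta_k\le2e^{5B}16^{d-k}\delta_d\le\kappa^{d-k}\delta_d,$$
contrary to the hypothesis. Lemma 7(ii) therefore supplies $v^*\in V_d$ with
$$|v^*-v|\le\frac{\sigma^2}{4e^{5B}\delta_d}\le e^{2B}\delta_d.$$
Both $v$ and $v^*$ lie within $2e^{2B}\delta_d$ of $u$. By Equation 2,
$$g(v)-g(v^*)\le2\lambda^2e^{2B}\delta_d\cdot\frac{\sigma^2}{4e^{5B}\delta_d}=c_-\sigma^2.$$
Hence $\mathfrak R_d=I\le g(v)-c_-\sigma^2\le g(v^*)$. Equation 4 gives equality.

**Step 2: infinitely many sizes.** If $u$ is rational, $\delta_d=0$ eventually. Otherwise $\kappa^d\delta_d$ is positive and tends to zero, because $\delta_d\le1/Q_d$ for large $d$. It therefore reaches a strict new minimum infinitely often.

**Step 3: a spare token.** Assume the hypothesis of (b), and let $v\in V_{d-1}$ attain the maximum. Then $v\ne u$. Also $0<v<1$, since $g(0)=g(1)=0<g(\frac12)$.

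Take a balanced configuration of mean $v$, restricted to its supports, with at most $d-1$ columns. It contains both a zero and a one. Choose a zero entry if $v<u$, and a one otherwise. Duplicate its row and column, move a small probability $t$ to each copy, and flip the entry where the copies meet.

The mean moves by $t^2$ toward $u$. Only the new row and column change their conditional means, each by $t$, so $\sigma^2\le2t^3$. By Equation 3,
$$I\ge g(v)+|g'(v)|t^2-O(t^3)>g(v)$$
for sufficiently small $t$.

**Step 4: small bias.** Fix $d\ge3$. The set $V_d$ is finite. As $B\downarrow0$, we have $u_B\uparrow\frac12$ and $c_+/c_-\to1$. For small $B$, it follows that $u_B\notin V_d$ and, by Equation 3, that $g$ is maximized over $V_d$ at $\frac12\in V_2$. Step 3 applies.

Finally, a uniformly random $j$-element set is balanced for the uniform teacher, so $j/d\in V_d$. That teacher's risk is at most $\max_{V_d}g$, which is strictly below $\mathfrak R_d(B)$. □
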